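\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}}

\title{Doubly robust conformal prediction under outcome-dependent shift: a lattice path approach and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive set is doubly robust if its coverage equals the nominal level $1-\alpha$ when either a working outcome model or a working shift function is correct. Qin et al.\ (2024) remarked that this is achievable only when the shift does not depend on the outcome. We determine how far this restriction can be lifted, for continuous outcomes, working models fixed in advance, and a working shift function bounded away from zero and infinity. From the Chung--Feller statistic of a lattice path, we construct a conformal $p$-value that is exactly uniform under either model, at every sample size, however the shift depends on the outcome. When the two models imply different laws for the pivot, the predictive set can be made to consist of at most two intervals with probability tending to one. We then prove lower bounds for all procedures that see only the shifted sample. For a single interval, the best worst-case limiting error in training-conditional coverage is the distance from $1-\alpha$ to $\{1,1/2,1/3,\ldots\}$. It drops to zero if the error in the shift function is monotone in the outcome. When both models are correct, any exactly doubly robust set contains almost every candidate time with probability $1-\alpha$. If the set must instead be within $\varepsilon_n$ of the equal-tailed interval in that case, where $\varepsilon_n\to0$ subexponentially, the optimal coverage error is asymptotic to $\sigma\{2\log(1/\varepsilon_n)/n\}^{1/2}$ with an explicit constant $\sigma$.
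\end{abstract}

\section{Introduction}

The survival times available for training are often a biased sample. Patients whose failure is observed tend to have failed early, while patients in a prevalent cohort tend to have lived long. To predict the survival time of a new patient, an analyst can trust a model for survival given the covariates, or trust a model for the bias and reweight the sample. Either may be wrong, so one would like a predictive interval that has the stated coverage if at least one is right.

Qin et al.\ (2024) proposed two-sided conformal intervals for right-censored data, calibrated on the reweighted failures. In a remark on general shift problems, they showed that their calibration is doubly robust when the shift function depends on the covariates alone, and concluded that this condition is also necessary. Their argument concerns one weighted estimator. It leaves open what other procedures can do.

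We answer this question for continuous outcomes, fixed working models and bounded working weights. As a statement about all procedures, necessity fails. Given two calibration samples of equal size, there is a single rank statistic that is exactly uniform if the test point is exchangeable with \emph{either} sample. It gives exact double robustness under any outcome-dependent shift (Theorem 1). Unless the two working models agree about the law of the pivot, it also turns a set that is sufficiently well calibrated under both into an exact one, while leaving it unchanged with probability tending to one (Theorem 3).

Two precise forms of the remark are nevertheless true for procedures that see only the shifted sample. The first concerns shape. At the usual levels, no interval controls the training-conditional coverage better in the worst case than $(0,\infty)$. If the error in the shift function is monotone in time, this obstacle disappears for two-sided intervals but remains for one-sided bounds (Theorem 4). The second concerns the case in which both models are correct. Every exactly doubly robust set is then uninformative, and we find the smallest coverage error, including its constant, at which the usual interval can be recovered (Theorems 5 and 6).

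We first review the two intervals that rely on one model each, and the existing work on double robustness. We then give the construction, its extensions and the lower bounds. Proofs are in the Appendix.

\section{Preliminaries}

\subsection{Traditional predictive intervals}

Let $F$ be the joint law of a survival time $T>0$ and covariates $X$. The test pair $(T_{n+1},X_{n+1})$ has law $F$. Independently of it, the training pairs $(T_i,X_i)$, $i=1,\ldots,n$, are drawn independently from the law proportional to $w_0(t,x)\,dF(t,x)$. We call $w_0$ the shift function and $(F,w_0)$ a population.

The analyst has a working conditional survival function $S(t|x)$ and a working shift function $w(t,x)$. Both are fixed; if they were fitted on independent data, we condition on those data. The following conditions hold throughout.
\begin{itemize}
\item[(C.1)] $S$ is measurable, and each $S(\cdot|x)$ is continuous and strictly decreasing from 1 to 0 on $(0,\infty)$.
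\item[(C.2)] $w$ is measurable and, after rescaling, $1\le w\le\kappa<\infty$.
\item[(C.3)] $w_0$ is positive and $F$-integrable, and the pivot $U=S(T|X)$ has a density under $F$.
\end{itemize}
The two hypotheses are
\[
\cW=\{(F,w_0):w_0\propto w\},\qquad
\cM=\{(F,w_0):P_F(T>t\,|\,X=x)=S(t|x)\}.
\]
Fix $\alpha\in(0,1)$, put $\gamma=1-\alpha$, and let $\lambda$ be the uniform law on $(0,1)$. We identify a set $B\subset(0,1)$ with the predictive set $\{t:S(t|x)\in B\}$, so that intervals correspond to intervals. In $\cM$, the pivot has law $\lambda$ and is independent of $X$. The traditional equal-tailed interval
\[
A=[\alpha/2,\,1-\alpha/2]
\]
therefore has coverage $\gamma$ in $\cM$.

\subsection{Weighted conformal predictive intervals}

Qin et al.\ (2024) replace $\lambda$ by the weighted empirical law
\[
\psi_n(B)=\frac{\sum_{i=1}^n I\{S(T_i|X_i)\in B\}/w(T_i,X_i)}{\sum_{i=1}^n1/w(T_i,X_i)} .
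\]
With $\rho=w_0/w$, its limit is $\psi(B)=E_F\{\rho\,I(U\in B)\}/E_F\,\rho$, which has a density $\psi'$. We write $\psi(u)$ for $\psi((0,u])$ and put
\[
h(u)=\psi(u)-u,\qquad h(0)=h(1)=0.
\]
Since the weights are bounded, standard empirical process theory gives
\begin{equation}\label{rate}
\sup_u|\psi_n(u)-\psi(u)|=O_p(n^{-1/2}).
\end{equation}

The test pivot has law $\psi$ in $\cW$ and law $\lambda$ in $\cM$. We call $B$ \emph{balanced} if $\psi(B)=\lambda(B)=\gamma$. If the population is in $\cM$ and $\rho$ depends on $x$ only, then $\psi=\lambda$. This is the double robustness observed by Qin et al.\ (2024).

When $\rho$ may depend on $t$, the data cannot tell which hypothesis holds. Let $F_0$ have conditional survival function $S$, write $E_0$ for expectation under $F_0$, and let $r(t,x)$ be positive and bounded. The two populations
\begin{equation}\label{twin}
(rF_0/E_0r,\ w)\in\cW\qquad\mbox{and}\qquad(F_0,\ wr)\in\cM
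\end{equation}
generate the same training data. In general, then, no estimator of a quantile of the test pivot is doubly robust. Prediction has more room, because a set need only have the same probability under both laws.

\subsection{Double robustness for shifted and censored data}

A \emph{rule} maps the training data, auxiliary randomness and $x$ to a set $C_n(x)\subset(0,\infty)$, in a jointly measurable way. Its training-conditional coverage is $c_n=F\{(t,x):t\in C_n(x)\}$, and its coverage is $Ec_n$. We measure its error by
\[
\cE(C_n)=\sup_{\cW}|Ec_n-\gamma|+\sup_{\cM}|Ec_n-\gamma|,
\]
and call it \emph{exactly doubly robust} if $\cE(C_n)=0$.

Conformal prediction (Vovk et al., 2005) was extended to known covariate shift by Tibshirani et al.\ (2019). Asymptotic double robustness under covariate shift was established by Lei and Cand\`es (2021), Qiu et al.\ (2023) and Yang et al.\ (2024). Cand\`es et al.\ (2023) reduced Type-I censoring to that setting. Sesia and Svetnik (2025) and Farina et al.\ (2025) obtained asymptotic double robustness under general right censoring. They use the records of the censored subjects, which have no counterpart in a general biased sample. For a shift that depends only on a discrete outcome, see Podkopaev and Ramdas (2021).

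Another approach requires coverage \emph{at least} $\gamma$ over several possible test laws (Jin et al., 2023; Cauchois et al., 2024; Yang and Jin, 2026). Here this can be done by taking the union of the two intervals above. The excess coverage of the union does not vanish with $n$, and can be arbitrarily close to $\alpha$.

Exact coverage alone is also easy: report $(0,\infty)$ with probability $\gamma$ and the empty set otherwise. The question is whether an exact rule can settle on a sensible set, with $c_n\to\gamma$. We know of no earlier construction of this kind for a general outcome-dependent shift, and of no earlier lower bound for it.

\section{Lattice path conformal predictive sets}

The idea is to draw one calibration sample for each hypothesis and to rank the test point against both at once. Let $s(u,\omega)$ be a real-valued score, where $\omega$ is an auxiliary random variable. We require that $s(V,\omega)$ have a continuous law when $V\sim\lambda$ is independent of $\omega$. The simplest choice is $s(u,\omega)=u$. Below, $\omega_0,\omega_i,\omega_i'$ are copies of $\omega$, and all auxiliary draws are independent.

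\begin{itemize}
\item[]{\bf Step 1.} Retain the $i$th training pair with probability $1/w(T_i,X_i)$. Let $U_1,\ldots,U_m$ be the pivots of the retained pairs.
\item[]{\bf Step 2.} Draw $V_1,\ldots,V_m$ and $\xi$ from $\lambda$. Put $a_i=s(U_i,\omega_i)$ and $b_i=s(V_i,\omega_i')$.
\item[]{\bf Step 3.} Form the path $Z(y)=\#\{i:a_i\le y\}-\#\{i:b_i\le y\}$.
\item[]{\bf Step 4.} Count the upward steps that end above the height of the path at $y$:
\[
K(y)=\#\{i:Z(a_i)>Z(y)\},\qquad p(y)=\frac{K(y)+\xi}{m+1}.
\]
\item[]{\bf Step 5.} Report $B_n=\{u:p(s(u,\omega_0))\le\gamma\}$.
\end{itemize}

The conformal $p$-value is $1-p$. Step 1 is rejection sampling, which Park et al.\ (2022) used for prediction under covariate shift. The method rests on a deterministic fact.

\stmt{Lemma 1.} Let $a_0,\ldots,a_m,b_1,\ldots,b_m$ be distinct real numbers. Let $K_j$ be the value of $K(a_j)$ for the path built from all the points except $a_j$. Then $(K_0,\ldots,K_m)$ is a permutation of $(0,\ldots,m)$. The same is true for distinct $a_1,\ldots,a_m,b_0,\ldots,b_m$ when $K_j$ is the value of $K(b_j)$ for the path built without $b_j$.

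\medskip
The first assertion is the cycle lemma form of the theorem of Chung and Feller (1949); see Dvoretzky and Motzkin (1947) and Narayana (1967). The value $K(-\infty)$ is Galton's two-sample statistic, which is uniform when the two samples have the same law (Hodges, 1955). Our observation is that, measured from the height of the test point, the same statistic is a conformal rank for each sample separately. The two samples may have entirely different laws.

\stmt{Theorem 1.} Assume (C.1)--(C.3), and let the score be fixed or chosen from independent data. For every $n$ and every population in $\cW\cup\cM$, the variable $p(s(S(T_{n+1}|X_{n+1}),\omega_0))$ is uniform on $(0,1)$. In particular, $\cE(B_n)=0$. For an arbitrary population, in which the test pivot has law $F_U$,
\begin{equation}\label{tv}
|Ec_n-\gamma|\le\min\{d_{TV}(F_U,\psi),\ d_{TV}(F_U,\lambda)\}.
\end{equation}

Inequality (\ref{tv}) covers estimated working models: it is enough that one of the two implied laws be consistent in total variation. We next identify the limit of the set for the simplest score.

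\stmt{Theorem 2.} Assume (C.1)--(C.3), take $s(u,\omega)=u$, and suppose that $\psi'\ne1$ almost everywhere. Let $c$ be the smallest $\alpha$-quantile of $h(V)$, where $V\sim\lambda$. Then
\[
B=\{u:h(u)\ge c\}
\]
is balanced, and $\lambda(B_n\triangle B)+\psi(B_n\triangle B)\to0$ in probability. If, for some $u_0$, $\psi'>1$ almost everywhere on $(0,u_0)$ and $\psi'<1$ almost everywhere on $(u_0,1)$, then $B=[L,R]$ with $0<L<R<1$, and $B$ is the only balanced closed interval.

\medskip
When $\psi'$ crosses 1 in the opposite direction, the same result applies with the score $1-u$. The endpoints have a simple description. They are the two points, a distance $\gamma$ apart, at which the graph of $\psi$ is equally far from the diagonal. The error in one tail then cancels the error in the other.

\stmt{Remark.} Suppose that a sample is right censored, with $C$ independent of $T$ given $X$. Given their number, the observed failures follow our model with $w_0(t,x)=P(C\ge t\,|\,X=x)$. The constructions in this paper therefore apply whenever (C.1)--(C.3) hold. The lower bounds below do not apply to procedures that also use the censored records.

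\section{An extension and several lower bounds}

\subsection{Making a given predictive set exact}

A suitable score makes the procedure reproduce a set of the analyst's choice. Split the training data into two halves.

\begin{itemize}
\item[]{\bf Step 1.} From the first half, compute a target set $\widehat B\subset(0,1)$ and the weighted empirical law $\widehat\psi$. Let $D$ maximise $\widehat\psi(D)-\lambda(D)$ over the sets $(0,j/n]$ and $(j/n,1)$, $0\le j\le n$.
\item[]{\bf Step 2.} Assign to $u$ a depth and a side, using a variable $\zeta\sim\lambda$. With probability $1-n^{-1/4}$, the depth is $I(u\in\widehat B)+\zeta$ and the side is left or right by a fair coin. Otherwise the depth is $2\zeta$, and the side is left exactly when $u\in D$. Here $\omega$ consists of $\zeta$, the coin and the choice between the two branches.
\item[]{\bf Step 3.} Let $s(u,\omega)$ be the depth if the side is left, and 4 minus the depth if it is right. Apply the procedure of Section 3 to the second half with this score.
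\end{itemize}

The rare branch gives the path the shape of a shallow tent, and the common branch places $\widehat B$ at its top.

\stmt{Theorem 3.} Under (C.1)--(C.3), this rule is exactly doubly robust for every choice of $\widehat B$. In any population for which $\psi\ne\lambda$, $\lambda(\widehat B)\to\gamma$ in probability and $\psi(\widehat B)-\lambda(\widehat B)=o_p(n^{-1/4})$, we have
\[
P(B_n=\widehat B)\to1.
\]

A suitable target always exists. For $L\in[0,1)$ let $J_L$ be the arc $[L,L+\gamma]$ modulo 1. It is an interval when $L\le\alpha$, and otherwise a union of two intervals. Call a rational $L$ acceptable if $|\widehat\psi(J_L)-\gamma|\le n^{-1/3}$. In a fixed enumeration, take the first acceptable $L\le\alpha$; failing that, the first acceptable $L$; and failing that, $L=0$. Put $\widehat B=J_L$.

Let $\cM_{\rm mon}$ be the part of $\cM$ in which $\rho(t,x)$ is nonincreasing in $t$ for all $x$, or nondecreasing in $t$ for all $x$. For example, the working censoring hazard may be everywhere too small.

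\stmt{Corollary 1.} Assume (C.1)--(C.3), and use this target. The rule is exactly doubly robust. In each population of $\cW\cup\cM$ with $\psi\ne\lambda$, we have $c_n\to\gamma$ in probability, and with probability tending to one $B_n$ is a union of at most two intervals. If in addition a balanced interval exists, $B_n$ is a single interval with probability tending to one. A balanced interval exists whenever $h(\alpha)h(\gamma)\ge0$, and in particular throughout $\cM_{\rm mon}$.

\subsection{The shape of a doubly robust set}

An arc with two pieces is unbounded on the time scale, so we ask whether the second piece can be avoided. The \emph{limiting error} of a sequence of rules over a class is the infimum of the numbers $e$ such that $P(|c_n-\gamma|>e)\to0$ in every population of the class. The rules may depend on $x$ in any way. We count $\emptyset$ and $(0,\infty)$ as one-sided intervals.

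\stmt{Theorem 4.} Under (C.1)--(C.3), the smallest limiting error among rules of each shape is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Shape of $C_n(x)$ & Over $\cW\cup\cM_{\rm mon}$ & Over $\cW\cup\cM$\\
\midrule
One-sided interval & $\min(\alpha,\gamma)$ & $\min(\alpha,\gamma)$\\
Interval & $0$ & $\min_{k=1,2,\ldots}|\gamma-1/k|$\\
Union of at most two intervals & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

Without a restriction on the shift, doubly robust intervals therefore exist at the levels $1/2,1/3,\ldots$ and at no others. For $\alpha\le1/4$ the best error is $\alpha$, which $(0,\infty)$ already attains. The first column gives a further reason for the two-sided intervals advocated by Qin et al.\ (2024): they can absorb a monotone error in the shift function, and one-sided bounds cannot.

The reciprocals of integers come from the universal chord theorem of L\'evy (1934), and our counterexample is a quantitative form of its negative part. The existence of sets on which several known laws agree is classical (Neyman, 1946), and the arc is the two-measure case of Stromquist and Woodall (1985).

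\subsection{The cost when both working models are correct}

Theorems 2 and 3 do not give a limit for the set when $\psi=\lambda$. No other construction can remove this exception. Fix any $F_0$ with conditional survival function $S$. Both working models are correct in the population $(F_0,w)$. In that population, let $\pi_n(t,x)=P\{t\in C_n(x)\}$.

\stmt{Theorem 5.} Assume (C.1)--(C.3). For every $n$, every rule and every measurable $f$ with $|f|\le1$ and $E_0f=0$,
\begin{equation}\label{low}
\cE(C_n)\ge\frac{\{E_0(\pi_nf)\}^2}{\sqrt{32n}}.
\end{equation}
Consequently, $\cE(C_n)=0$ implies that $\pi_n=\gamma$ $F_0$-almost everywhere, and $\cE(C_n)=o(n^{-1/2})$ implies that $E_0|\pi_n-\gamma|\to0$. If each $S(\cdot|x)$ has a positive density, the expected length of $C_n(X_{n+1})$ in the population $(F_0,w)$ is infinite in the first case and tends to infinity in the second.

\medskip
Thus an exact rule includes an implausible survival time as often as a plausible one when both models are right. To recover the interval $A$ in this case, one must accept some coverage error. A preliminary test does this. For $n\ge3$, put $n_1=n-\lceil\sqrt n\rceil$ and choose $\tau>0$.

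\begin{itemize}
\item[]{\bf Step 1.} Compute $\psi_{n_1}$ from the first $n_1$ pairs. If $|\psi_{n_1}(A)-\gamma|\le\tau$, report $A$.
\item[]{\bf Step 2.} Otherwise, apply the rule of Corollary 1 to the remaining pairs.
\end{itemize}

For any rule, let $d_n$ be the $F_0$-probability of the set of $(t,x)$ at which $I\{t\in C_n(x)\}$ and $I\{S(t|x)\in A\}$ differ. Define
\[
\sigma^2=E_0(w)\,E_0\left[\frac{\{I(U\in A)-\gamma\}^2}{w}\right].
\]

\stmt{Theorem 6.} Assume (C.1)--(C.3). The two-step rule satisfies $\cE(C_n)\le\tau+\kappa/\sqrt{n_1}$. Let $\varepsilon_n\to0$ with $\log(1/\varepsilon_n)=o(n)$. Over all rules such that $Ed_n\le\varepsilon_n$ in the population $(F_0,w)$,
\[
\inf\cE(C_n)=\{1+o(1)\}\,\sigma\sqrt{\frac{2\log(1/\varepsilon_n)}{n}},
\]
and the two-step rule attains this value for a suitable $\tau=\tau_n$.

\medskip
The logarithmic factor is the price of doing well at a point, familiar from estimation (Bickel, 1983; Brown and Low, 1996), and our change of measure follows that literature. Since the bound $\tau+\kappa/\sqrt{n_1}$ does not depend on the level, raising the nominal level by this amount, when it is less than $\alpha$, gives coverage at least $\gamma$ under both hypotheses.

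\stmt{Remark.} Under covariate shift, the bias in coverage can be made proportional to the product of the errors in the two working models (Yang et al., 2024). This is impossible here for a rule that recovers $A$. For $f$ as in Theorem 5 and small $\theta$, the population $((1+\theta f)F_0,\ w/(1+\theta f))$ generates the same training data as $(F_0,w)$. Each working model is wrong by $O(\theta)$, yet the coverage moves by exactly $\theta E_0(\pi_nf)$. For $f=I(U\in A)-\gamma$, this tends to $\theta\alpha\gamma$ if $Ed_n\to0$.

\section{Numerical illustration}

Let $S$ be correct, and let the censoring time have survival function $S(t|x)^{k-1}$ for some real $k>1$. The censoring rate is $1-1/k$. Suppose that the analyst sees only the failures and wrongly takes $w=1$. This population is in $\cM_{\rm mon}$ and has $\psi(u)=u^k$. Its partner in (\ref{twin}) has no shift and true survival function $S(t|x)^k$.

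Table 1 lists the limiting 90\% intervals $[L,R]$ on the pivot scale, at the three censoring rates that occur in Qin et al.\ (2024). The entries are calculated from $\psi$ and involve no simulation. The lattice path interval uses the score $1-u$ and solves $R-L=R^k-L^k=0.9$.

\begin{table}[ht]
\centering
\caption{Limiting intervals and their coverage in two populations with the same training law.}
\begin{tabular}{llcccc}
\toprule
Censoring & Method & $L$ & $R$ & Cov.\ in $\cW$ & Cov.\ in $\cM$\\
\midrule
15\% & Traditional & 0.050 & 0.950 & 0.912 & 0.900\\
 & Weighted conformal & 0.078 & 0.957 & 0.900 & 0.879\\
 & Union & 0.050 & 0.957 & 0.921 & 0.907\\
 & Lattice path & 0.026 & 0.926 & 0.900 & 0.900\\[4pt]
50\% & Traditional & 0.050 & 0.950 & 0.900 & 0.900\\
 & Weighted conformal & 0.224 & 0.975 & 0.900 & 0.751\\
 & Union & 0.050 & 0.975 & 0.948 & 0.925\\
 & Lattice path & 0.050 & 0.950 & 0.900 & 0.900\\[4pt]
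65\% & Traditional & 0.050 & 0.950 & 0.863 & 0.900\\
 & Weighted conformal & 0.350 & 0.982 & 0.900 & 0.632\\
 & Union & 0.050 & 0.982 & 0.950 & 0.932\\
 & Lattice path & 0.064 & 0.964 & 0.900 & 0.900\\
\bottomrule
\end{tabular}
\end{table}

At 65\% censoring, calibration with the wrong weights lowers the coverage of a correct model to 63\%. Moving the traditional interval by 0.014 on the pivot scale gives 90\% in both populations. Exact coverage does not imply short length, however. At 15\% censoring, the balanced interval extends further into the right tail of $T$ than the union does.

\section{Concluding remarks}

Dependence of the shift on the outcome does not rule out doubly robust prediction. Under (C.1)--(C.3), exact coverage under both hypotheses is available at every sample size. What the dependence rules out is combining that exactness with an informative set when both models are right. It also rules out intervals at the usual levels, unless the error in the shift function is restricted.

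Two questions remain open. Our construction discards observations in the re-sampling step, and we do not know a weighted form of Lemma 1 that avoids this. We also do not know whether there is an exact rank statistic of the same kind for three or more calibration samples, which would allow several candidate shift functions at once.

\section*{Appendix}

\subsection*{A.1 Properties of the path}

\noindent{\bf Proof of Lemma 1.} Label the points so that $a_0<\cdots<a_m$, and put
\[
H_i=\#\{l:a_l\le a_i\}-\#\{l:b_l\le a_i\}.
\]
The path built without $a_j$ has $Z(a_i)=H_i$ for $i<j$ and $Z(a_i)=H_i-1$ for $i\ge j$. Since the heights are integers,
\[
K_j=\#\{i<j:H_i\ge H_j\}+\#\{i>j:H_i>H_j\}.
\]
This is the number of indices that precede $j$ when the indices are sorted by decreasing $H_i$, with ties sorted by increasing $i$. The first assertion follows.

A path with $m$ steps of each kind starts and ends at 0. It therefore moves from $\ell-1$ to $\ell$ as often as from $\ell$ to $\ell-1$, for each integer $\ell$. Now $K(y)$ counts the upward moves with $\ell>Z(y)$, while $\#\{i:Z(b_i)<Z(y)\}$ counts the downward moves with $\ell\le Z(y)$. Hence
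\begin{equation}\label{dual}
m-K(y)=\#\{i:Z(b_i)<Z(y)\}.
\end{equation}
The right side is the statistic $K(y)$ with the two samples exchanged. Applying the first assertion to it proves the second. \hfill$\square$

\stmt{Lemma 2.} Let $m\to\infty$ in probability. Suppose that $\sup_y|Z(y)/r_n-\phi(y)|\to0$ in probability, for a fixed function $\phi$ and random $r_n$ with $P(r_n>0)\to1$. Suppose also that the empirical distribution function of $\phi(b_1),\ldots,\phi(b_m)$ converges uniformly, in probability, to a continuous distribution function $\Phi$. Then
\[
\sup_y|p(y)-\{1-\Phi(\phi(y))\}|\to0\quad\mbox{in probability}.
\]

\noindent{\bf Proof.} If $r_n>0$ and $\sup|Z/r_n-\phi|\le\eta$, then (\ref{dual}) gives
\[
\#\{i:\phi(b_i)<\phi(y)-2\eta\}\le m-K(y)\le\#\{i:\phi(b_i)<\phi(y)+2\eta\}
\]
for all $y$. Divide by $m$, use the uniform continuity of $\Phi$, and let $\eta\downarrow0$. Finally, $|p-K/m|\le1/(m+1)$. \hfill$\square$

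\subsection*{A.2 The constructions}

\noindent{\bf Proof of Theorem 1.} Condition on the score function and on $m$. The retained pairs are independent with law proportional to $\rho\,dF$, so $U_1,\ldots,U_m$ are independent with law $\psi$. As $\psi$ has a density, ties among scores have probability zero.

Let $U_0\sim\psi$ be independent of everything else, and put $a_0=s(U_0,\omega_0)$. The variables $a_0,\ldots,a_m$ are exchangeable and independent of the $b_i$. Thus $K_0,\ldots,K_m$ in Lemma 1 have a common law. Since they form a permutation, that law is uniform on $\{0,\ldots,m\}$, and $p(a_0)$ is uniform on $(0,1)$. The second part of Lemma 1 gives the same conclusion for $b_0=s(V_0,\omega_0)$ with an independent $V_0\sim\lambda$. In every population, therefore,
\begin{equation}\label{both}
\int P(u\in B_n)\,d\psi(u)=\int P(u\in B_n)\,d\lambda(u)=\gamma.
\end{equation}
The test pivot plays the role of $U_0$ in $\cW$ and of $V_0$ in $\cM$. In general $Ec_n=\int P(u\in B_n)\,dF_U(u)$, and the integrand lies in $[0,1]$. Together with (\ref{both}), this gives (\ref{tv}). \hfill$\square$

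\stmt{Proof of Theorem 2.} The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. Since $h'\ne0$ almost everywhere, all level sets of $h$ in $(0,1)$ are null, and $\Phi(z)=\lambda\{h\le z\}$ is continuous.

The ratio $m/n$ tends to a positive constant. By the Glivenko--Cantelli theorem, Lemma 2 applies with $r_n=m$ and $\phi=h$, extended by zero outside $(0,1)$. So $p$ converges uniformly to $p^*=1-\Phi\circ h$. We have $B=\{p^*\le\gamma\}$, and $p^*(V)$ is uniform. Hence $\lambda(B)=\gamma$ and
\[
\lambda(B_n\triangle B)\le2\sup|p-p^*|\to0
\]
in probability. Absolute continuity gives $\psi(B_n\triangle B)\to0$ in probability, and then (\ref{both}) gives $\psi(B)=\gamma$.

Under the crossing condition, $h$ increases strictly from 0 and then decreases strictly to 0. So $c>0$ and $B$ is a closed interval inside $(0,1)$. An interval $[L,R]$ with $L<R$ has equal mass under $\psi$ and $\lambda$ exactly when $h(L)=h(R)$. Such intervals are strictly nested, and only one has length $\gamma$. \hfill$\square$

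\stmt{Proof of Theorem 3.} The score has a continuous law because of $\zeta$, and it is chosen from the first half only. Exactness follows from Theorem 1.

Put $d=\psi(D)-\lambda(D)$ and $\beta=\psi(\widehat B)-\lambda(\widehat B)$. By (\ref{rate}) and the continuity of $h$, we have $d\to\sup|h|>0$ in probability. Let $\phi(y)=\max\{0,\min(y,4-y)\}$, so that $\phi(s(u,\omega))$ is the depth. Given the first half, the distribution functions of $a_i$ and $b_i$ differ by
\[
\int P\{s(u,\omega)\le y\}\,d(\psi-\lambda)(u).
\]
In the common branch, the integrand lies in $[0,1]$ and depends on $u$ only through $I(u\in\widehat B)$. This branch contributes at most $|\beta|$ in absolute value. In the rare branch, the score is uniform on $(0,2)$ for $u\in D$ and uniform on $(2,4)$ otherwise. These two distribution functions differ by $\phi/2$, so this branch contributes $n^{-1/4}d\,\phi(y)/2$.

The Dvoretzky--Kiefer--Wolfowitz inequality, applied conditionally, now gives
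\[
\sup_y\left|\frac{Z(y)}m-\frac{n^{-1/4}d}{2}\,\phi(y)\right|\le|\beta|+O_p(n^{-1/2})=o_p(n^{-1/4}).
\]
Since $\lambda(\widehat B)\to\gamma$, the same inequality shows that the empirical distribution function of the depths $\phi(b_i)$ converges uniformly to the function $\Phi$ with density $\alpha$ on $(0,1)$ and $\gamma$ on $(1,2)$. Lemma 2 applies with $r_n=mn^{-1/4}d/2$.

With probability tending to one, $\omega_0$ is in the common branch. Write $\zeta_0$ for its uniform component. Then, uniformly in $u$,
\[
p(s(u,\omega_0))=o_p(1)+\begin{cases}\gamma-\gamma\zeta_0,&u\in\widehat B,\\ \gamma+\alpha(1-\zeta_0),&u\notin\widehat B.\end{cases}
\]
Since $\zeta_0$ is uniform on $(0,1)$, it follows that $P(B_n=\widehat B)\to1$. \hfill$\square$

\stmt{Proof of Corollary 1.} The function $L\mapsto\psi(J_L)$ is continuous, and its integral over $[0,1)$ is $\gamma$ by Fubini's theorem. So some arc is balanced. By (\ref{rate}) and continuity, an acceptable rational $L$ exists with probability tending to one. If a balanced interval exists, the same holds with $L\le\alpha$. Thus $\lambda(\widehat B)=\gamma$ and $\psi(\widehat B)=\gamma+O_p(n^{-1/3})$ in every population, and Theorem 3 gives the assertions about $B_n$ and $c_n$.

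For $L\le\alpha$ we have $\psi(J_L)-\gamma=h(L+\gamma)-h(L)$. This equals $h(\gamma)$ at $L=0$ and $-h(\alpha)$ at $L=\alpha$, so it has a zero if $h(\alpha)h(\gamma)\ge0$. In $\cM$, the density $\psi'(u)$ is proportional to $E_F\,\rho(S^{-1}(u|X),X)$, which is monotone in $\cM_{\rm mon}$. There $h$ is convex or concave and vanishes at both ends, so it does not change sign. \hfill$\square$

\subsection*{A.3 The shape bounds}

\noindent{\bf Proof of Theorem 4.} \emph{Upper bounds.} The rules $(0,\infty)$ and $\emptyset$ have errors $\alpha$ and $\gamma$. The target $\widehat B$ of Corollary 1 has limiting error zero, by the preceding proof.

For intervals over $\cW\cup\cM_{\rm mon}$, report $\widehat B$ if an acceptable $L\le\alpha$ exists, and otherwise the equal-tailed interval of $\widehat\psi$. In both cases the $\psi$-mass tends to $\gamma$, which settles $\cW$. In $\cM_{\rm mon}$ the first case has probability tending to one, and then $c_n=\gamma$.

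For intervals over $\cW\cup\cM$, fix an integer $k\ge1$. The continuous function $L\mapsto h(L+1/k)-h(L)$ sums to zero over $L=0,1/k,\ldots,(k-1)/k$, so it has a zero. This is L\'evy's argument. Report $[L,L+1/k]$ for the first rational $L\in[0,1-1/k]$ at which its $\psi_n$-mass is within $n^{-1/3}$ of $1/k$, taking $L=0$ if there is none. By (\ref{rate}), $c_n\to1/k$ in probability under both hypotheses. Now choose the best $k$.

\emph{Lower bounds.} Let $X$ be constant, and let $\psi$ be any law on $(0,1)$ with a positive bounded density. Apply (\ref{twin}) with $r=\psi'(U)$. A rule produces a random set $J$ on the pivot scale, with the same law in both populations. Its training-conditional coverage is $\psi(J)$ in one and $\lambda(J)$ in the other. If its limiting error is less than $e$, then with probability tending to one
\begin{equation}\label{pair}
|\psi(J)-\gamma|\le e\quad\mbox{and}\quad|\lambda(J)-\gamma|\le e.
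\end{equation}

For one-sided intervals, let $\psi$ mix the uniform law on $(0,\eta)$, with weight $1-\eta$, and $\lambda$, with weight $\eta$. Its density is monotone, so the second population is in $\cM_{\rm mon}$. If $J=(0,u)$, then $\lambda(J)\le\eta$ or $\psi(J)\ge1-\eta$. If $J=(u,1)$, then $\lambda(J)\ge1-\eta$ or $\psi(J)\le\eta$. So (\ref{pair}) requires $e\ge\min(\alpha,\gamma)-\eta$.

For intervals, we may assume that $1/(k+1)<\gamma<1/k$ for an integer $k\ge1$. Take $\eta<1/(2k)$ and consider the $k+1$ clusters
\[
[j/k-\eta,\ j/k+\eta]\cap(0,1),\qquad j=0,\ldots,k.
\]
Let $\psi$ spread mass $(1-\eta)/(k+1)$ uniformly over each cluster, and mass $\eta$ uniformly over $(0,1)$. An interval that meets two clusters has $\lambda(J)\ge1/k-2\eta$. Any other interval has $\psi(J)\le1/(k+1)+\eta$. So (\ref{pair}) requires
\[
e\ge\min\left(\frac1k-\gamma,\ \gamma-\frac1{k+1}\right)-2\eta.
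\]
In both cases, let $\eta\downarrow0$. \hfill$\square$

\subsection*{A.4 The bounds when both models are correct}

Let $|f|\le1$ and $0\le\theta\le1/2$, and apply (\ref{twin}) with $r=1+\theta f$. Let $P_\theta$ be the common law of one training pair, and let $\pi_{n,\theta}(t,x)$ be the probability that $t\in C_n(x)$ when the training pairs have law $P_\theta$. Thus $\pi_{n,0}=\pi_n$. The two coverages are $E_0\{\pi_{n,\theta}(1+\theta f)\}/(1+\theta E_0f)$ and $E_0\pi_{n,\theta}$. Taking their difference,
\begin{equation}\label{gap}
\cE(C_n)\ge\frac{\theta\,|{\rm Cov}_0(\pi_{n,\theta},f)|}{1+\theta E_0f}.
\end{equation}

\stmt{Proof of Theorem 5.} We have $dP_\theta/dP_0=(1+\theta f)/(1+\theta\int f\,dP_0)$. The chi-squared divergence of $P_\theta$ from $P_0$ is therefore at most $4\theta^2$, and so is the Kullback--Leibler divergence. Pinsker's inequality for the $n$-fold products gives $|\pi_{n,\theta}-\pi_n|\le\theta\sqrt{2n}$ pointwise. With $b=|E_0(\pi_nf)|\le1$, inequality (\ref{gap}) yields
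\[
\cE(C_n)\ge\theta(b-\theta\sqrt{2n}).
\]
Taking $\theta=b/\sqrt{8n}\le1/2$ proves (\ref{low}).

Now let $f$ be the indicator of $\{\pi_n>E_0\pi_n\}$ minus its mean. Then $b=\frac12E_0|\pi_n-E_0\pi_n|$. Also $|E_0\pi_n-\gamma|\le\cE(C_n)$. Therefore
\[
E_0|\pi_n-\gamma|\le2\{\sqrt{32n}\,\cE(C_n)\}^{1/2}+\cE(C_n),
\]
which gives both assertions about $\pi_n$.

Let $\nu$ be the law of $X$ under $F_0$. For every $M<\infty$, the expected length is at least $\int\!\int_0^M\pi_n(t,x)\,dt\,d\nu(x)$. If the densities are positive, the finite measure $dt\,d\nu$ on $\{t<M\}$ is absolutely continuous with respect to $F_0$. The integral then equals $\gamma M$ in the first case and tends to $\gamma M$ in the second. Let $M\to\infty$. \hfill$\square$

\stmt{Proof of Theorem 6.} Write
\[
g=I(U\in A)-\gamma,\qquad\mu=E_0w,\qquad v=E_0(g^2/w),\qquad\ell_n=\log(1/\varepsilon_n).
\]
Then $E_0g=0$, $dP_0=w\,dF_0/\mu$ and $\sigma^2=\mu v>0$. Fix $\eta\in(0,1)$.

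\emph{Lower bound.} Take $f=g/w$. It satisfies $|f|\le1$, $\int f\,dP_0=0$, $\int f^2dP_0=v/\mu$ and ${\rm Cov}_0\{I(U\in A),f\}=v$. Put
\[
\theta=\left\{\frac{2(1-\eta)\mu\ell_n}{nv}\right\}^{1/2},
\]
which tends to zero. The log likelihood ratio of $P_\theta^n$ to $P_0^n$ is $\Lambda=\sum_i\log\{1+\theta f(T_i,X_i)\}$. Under $P_\theta^n$, its mean is
\[
n\{\theta^2v/(2\mu)+O(\theta^3)\}=\{1-\eta+o(1)\}\ell_n,
\]
and its variance is $O(n\theta^2)=O(\ell_n)$. Since $0\le d_n\le1$, the mean of $d_n$ under $P_\theta^n$ is at most
\[
P_\theta^n\{\Lambda>(1-\eta/2)\ell_n\}+e^{(1-\eta/2)\ell_n}\varepsilon_n=O(1/\ell_n)+e^{-\eta\ell_n/2},
\]
by Chebyshev's inequality. This tends to zero uniformly over the rules considered. That mean equals $E_0|\pi_{n,\theta}-I(U\in A)|$, so ${\rm Cov}_0(\pi_{n,\theta},f)\to v$. By (\ref{gap}),
\[
\cE(C_n)\ge\{1+o(1)\}\theta v=\{1+o(1)\}\,\sigma\{2(1-\eta)\ell_n/n\}^{1/2}.
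\]

\emph{Upper bound.} Let $\Omega$ be the event that Step 1 reports $A$. Given the first $n_1$ pairs, Step 2 has coverage exactly $\gamma$ under both hypotheses. So the coverage is $\gamma$ in $\cM$. In $\cW$, its error is
\[
P(\Omega)\,|\psi(A)-\gamma|\le\tau+E|\psi_{n_1}(A)-\psi(A)|.
\]
The difference $\psi_{n_1}(A)-\psi(A)$ is a ratio. Its numerator is a sum of $n_1$ independent terms $\{I(U\in A)-\psi(A)\}/w$, each of mean zero and bounded by 1. Its denominator is at least $n_1/\kappa$. Hence $\cE(C_n)\le\tau+\kappa/\sqrt{n_1}$.

Choose $\tau=(1+\eta)\sigma(2\ell_n/n)^{1/2}$, which tends to zero. The event $\Omega$ fails only if one of the two sums $\sum_{i\le n_1}(\pm g_i-\tau)/w_i$ is positive, where the subscript denotes evaluation at $(T_i,X_i)$. Under $P_0$ the summands are uniformly bounded, with mean $-\tau/\mu$ and variance $v/\mu+O(\tau)$. In the population $(F_0,w)$, Bernstein's inequality gives
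\[
Ed_n\le P(\Omega^c)\le2\exp\left\{-\frac{n_1\tau^2}{2\sigma^2+O(\tau)}\right\}
=2\exp[-\{(1+\eta)^2+o(1)\}\ell_n],
\]
which is at most $\varepsilon_n$ for large $n$. Finally, $\kappa/\sqrt{n_1}=o(\tau)$ because $\ell_n\to\infty$. Letting $\eta$ decrease to zero sufficiently slowly completes the proof. \hfill$\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, 511--528. Academic Press.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24, 2524--2535.

Cand\`es, E., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. \emph{Journal of the Royal Statistical Society, Series B}, 85, 24--45.

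Cauchois, M., Gupta, S., Ali, A. and Duchi, J. C. (2024). Robust validation: confident predictions even when distributions shift. \emph{Journal of the American Statistical Association}, 119, 3033--3044.

Chung, K. L. and Feller, W. (1949). On fluctuations in coin-tossing. \emph{Proceedings of the National Academy of Sciences}, 35, 605--608.

Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. \emph{Duke Mathematical Journal}, 14, 305--313.

Farina, R., Tchetgen Tchetgen, E. J. and Kuchibhotla, A. K. (2025). Doubly robust and efficient calibration of prediction sets for right-censored time-to-event outcomes. arXiv:2501.04615.

Hodges, J. L. (1955). Galton's rank-order test. \emph{Biometrika}, 42, 261--262.

Jin, Y., Ren, Z. and Cand\`es, E. J. (2023). Sensitivity analysis of individual treatment effects: a robust conformal inference approach. \emph{Proceedings of the National Academy of Sciences}, 120, e2214889120.

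Lei, L. and Cand\`es, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. \emph{Journal of the Royal Statistical Society, Series B}, 83, 911--938.

L\'evy, P. (1934). Sur une g\'en\'eralisation du th\'eor\`eme de Rolle. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 198, 424--425.

Narayana, T. V. (1967). Cyclic permutation of lattice paths and the Chung--Feller theorem. \emph{Skandinavisk Aktuarietidskrift}, 50, 23--30.

Neyman, J. (1946). Un th\'eor\`eme d'existence. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 222, 843--845.

Park, S., Dobriban, E., Lee, I. and Bastani, O. (2022). PAC prediction sets under covariate shift. In \emph{International Conference on Learning Representations}.

Podkopaev, A. and Ramdas, A. (2021). Distribution-free uncertainty quantification for classification under label shift. In \emph{Uncertainty in Artificial Intelligence}, 844--853.

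Qin, J., Piao, J., Ning, J. and Shen, Y. (2024). Conformal predictive intervals in survival analysis: a re-sampling approach. arXiv:2408.06539.

Qiu, H., Dobriban, E. and Tchetgen Tchetgen, E. (2023). Prediction sets adaptive to unknown covariate shift. \emph{Journal of the Royal Statistical Society, Series B}, 85, 1680--1705.

Sesia, M. and Svetnik, V. (2025). Doubly robust conformalized survival analysis with right-censored data. \emph{Proceedings of Machine Learning Research}, 267, 53989--54029.

Stromquist, W. and Woodall, D. R. (1985). Sets on which several measures agree. \emph{Journal of Mathematical Analysis and Applications}, 108, 241--248.

Tibshirani, R. J., Barber, R. F., Cand\`es, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. In \emph{Advances in Neural Information Processing Systems}, 32.

Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.

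Yang, Y. and Jin, Y. (2026). Multi-distribution robust conformal prediction. arXiv preprint.

Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. \emph{Journal of the Royal Statistical Society, Series B}, 86, 943--965.

\endgroup
\end{document}
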